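\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\J}{\mathcal{J}_n}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the chi-squared limit for specification testing in approximate Bayesian computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof that the specification statistic of Ram\'irez-Hassan and Frazier has a chi-squared limit when the model is correct. The original argument imports an asymptotic expansion of the posterior mean. We obtain this expansion directly: once the approximate likelihood is integrated over the observed summary, a single application of dominated convergence suffices. Read literally, the original theorem is false, because it omits conditions on the tolerance, the tails of the summaries and identification. We supply these conditions, and show by examples that none of them can be dropped.
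\end{abstract}

\section{Introduction}

Approximate Bayesian computation replaces evaluation of a likelihood by a comparison between observed and simulated summary statistics; see \citet{tavare} for an early use and \citet{handbook} for a survey. Its output can be unreliable when the simulator is wrong \citep{frr}. To detect this, \citet{rhf} compare the observed summaries with summaries simulated at the posterior mean, in the manner of the overidentification tests of \citet{hansen} and \citet{gmr}. Their main theorem states that the resulting quadratic form is asymptotically chi-squared under correct specification.

The difficulty in that theorem is to show that the posterior mean agrees, to first order, with the efficient minimum distance estimator. \citet{rhf} cite Theorem 4 of \citet{fmrr} for this step, although that result gives a different expansion in general. The closest result that does give efficiency is Theorem 1 of \citet{lf}. It rests on a pointwise approximation to the density of the summaries, with a rate and an exponentially decaying envelope, and on the maximum likelihood estimator based on that density. Earlier, \citet{cg} proved asymptotic normality of the posterior given a sample mean. More recent work treats summaries with unequal rates \citep{lawless} and the order of the risk of the posterior mean \citep{nguyen}.

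We prove the theorem without using any of these results. The key observation is that, as a function of the observed summary, the approximate likelihood is proportional to a probability density. Its integral over a bounded set is therefore controlled by a tail probability. This supplies a dominating function, and the numerator and denominator of the posterior mean then converge together. No posterior concentration theorem, density envelope, rate of normal approximation or auxiliary estimator is needed. For small tolerances the whole proof takes three short steps. A variant of one step handles larger tolerances.

The ingredients have precedents. That the approximate likelihood is the exact likelihood of a noisy summary was pointed out by \citet{wilkinson}; see also \citet{fp}. Integrating over the data to bound posterior tails by error probabilities is the device behind Le Cam's proof of the Bernstein--von Mises theorem \citep[Chapter 10]{vdv}. The distinction between small tolerances and suitably matched distances is due to \citet{lf}.

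\section{Approximate Bayesian computation under correct specification}

The data $y=(y_1,\dots,y_n)$ come from $P_{\theta_0}$, a member of a family indexed by $\theta\in\Theta\subseteq\R^{k_\theta}$, and the prior has density $\pi$. The summary $\eta$ takes values in $\R^{k_\eta}$, where $k_\eta>k_\theta$. For a simulated sample $z\sim P_\theta$ of size $n$, let $b(\theta)$ be the probability limit of $\eta(z)$, and put
\[
W_{n,\theta}=n^{1/2}\{\eta(z)-b(\theta)\}.
\]
We write $B_0$ for the Jacobian of $b$ at $\theta_0$, and $V_0$ for the covariance matrix of the normal limit of $W_{n,\theta_0}$.

Summaries are compared in an arbitrary norm $|\cdot|$, while $\|\cdot\|$ is the Euclidean norm. Given positive tolerances $\epsilon_n\to0$, the approximate posterior has mean
\begin{equation}\label{eq:mean}
\hat\theta=\frac{\int_\Theta\theta\,P_\theta\{|\eta(z)-\eta(y)|\le\epsilon_n\}\,\pi(\theta)\,d\theta}
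{\int_\Theta P_\theta\{|\eta(z)-\eta(y)|\le\epsilon_n\}\,\pi(\theta)\,d\theta},
\end{equation}
where the probabilities are over $z$ with $y$ held fixed.

\section{The null distribution of the test}\label{sec:test}

Let $\hat\eta$ be a summary obtained by fresh simulation at $\hat\theta$. \citet{rhf} use two versions: the average of $\eta$ over $N_n$ independent samples of size $n$, in their proof, and the value of $\eta$ on one sample of size $N_n$, in their algorithm. We allow both. For a consistent estimator $\hat V_0$ of $V_0$, the statistic is
\[
\J=n\{\hat\eta-\eta(y)\}^\top\hat V_0^{-1}\{\hat\eta-\eta(y)\}.
\]
It may be given any value when it is undefined, an event whose probability will tend to zero. The assumptions and the proof of the following result are in the Appendix.

\begin{theorem}\label{thm}
Let Assumptions \ref{a:reg}--\ref{a:ui} hold and let $N_n/n\to\infty$. Suppose that one of the following holds.
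\begin{enumerate}
\item[(a)] $n^{1/2}\epsilon_n\to0$, and the convergence in Assumption \ref{a:clt} holds in total variation.
\item[(b)] $\liminf_n n^{1/2}\epsilon_n>0$, the norm $|\cdot|$ is invariant under the reflection
\[
I-2B_0(B_0^\top V_0^{-1}B_0)^{-1}B_0^\top V_0^{-1},
\]
and for each $C>0$, uniformly over $\|\theta-\theta_0\|\le C\epsilon_n$,
\begin{equation}\label{eq:smooth}
\epsilon_n|\pi(\theta)-\pi(\theta_0)|+\|b(\theta)-b(\theta_0)-B_0(\theta-\theta_0)\|=o(n^{-1/2}).
\end{equation}
\end{enumerate}
Then $\J\to\chi^2_{k_\eta-k_\theta}$ in distribution.
\end{theorem}

The original statement invokes the conditions of Theorem 2 of \citet{fmrr}, which has three regimes, according as $n^{1/2}\epsilon_n$ tends to zero, a positive constant or infinity. Case (a) is the zero regime. Its total variation requirement follows from the local limit condition imposed there, as we verify in Appendix \ref{app:rel}. The original choice $N_n\ge C\log(n)\,n^{\max(k_\theta,2)/2}$ satisfies $N_n/n\to\infty$.

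In the other two regimes the chi-squared limit is false for a general norm; see Section \ref{ex:norm}. The original proof needs
\begin{equation}\label{eq:exp}
n^{1/2}(\hat\theta-\theta_0)=(B_0^\top V_0^{-1}B_0)^{-1}B_0^\top V_0^{-1}\,n^{1/2}\{\eta(y)-b(\theta_0)\}+o_P(1),
\end{equation}
whereas the theorem it cites assumes $n^{1/2}\epsilon_n\to\infty$ and has the matrix $(B_0^\top B_0)^{-1}B_0^\top$ on the right. For the Euclidean norm, the invariance in case (b) holds exactly when the two matrices coincide. For the Mahalanobis norm $(x^\top V_0^{-1}x)^{1/2}$ it always holds. Condition \eqref{eq:smooth} is automatic if $n^{1/2}\epsilon_n$ is bounded. It also holds if $n^{1/2}\epsilon_n^2\to0$ and $\pi$ and $\nabla b$ are Lipschitz near $\theta_0$.

Apart from the tolerance, our assumptions add four requirements to the original list:
\begin{enumerate}
\item[(i)] the tail exponent of the summaries exceeds $k_\theta+1$;
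\item[(ii)] the prior-weighted probability of a fixed deviation of $\eta(z)$ from $b(\theta)$ vanishes at a stated rate;
\item[(iii)] $b(\theta)$ stays away from $b(\theta_0)$ when $\theta$ stays away from $\theta_0$;
\item[(iv)] the normalized summaries are uniformly integrable, if they are averaged.
\end{enumerate}
Requirement (iii) follows from the original assumptions when $\Theta$ is compact, and one moment bound gives the other three. The theorem becomes false if any one of the four is removed, as we show next.

\section{Examples}

Throughout this section $k_\theta=1$, $\theta_0=0$, the prior is uniform, $\eta$ is the mean of $n$ bivariate observations, and $\hat V_0=V_0=I$. We write $t=n^{1/2}\theta$, $s=n^{1/2}\eta(y)$ and $h_n=n^{1/2}\epsilon_n$. The vector $(Z_1,Z_2)$ is standard normal, and $\varphi$ is the standard normal density in any dimension. Every example satisfies the assumptions listed by \citet{rhf} and those of Theorem 2 of \citet{fmrr}.

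\subsection{A normal example with a large tolerance}\label{ex:norm}

Take $\Theta=[-1,1]$, independent $N\{(\theta,0),I\}$ observations, and the norm given by $|x|^2=(x_1-x_2)^2+x_2^2$. This is the Euclidean distance after a linear change of summaries. Let $h_n\to c\in(0,\infty]$.

For bounded $s$, extending the flat prior to the whole line causes an exponentially small error. A draw is accepted when $X=(t,0)+W-s$ satisfies $|X|\le h_n$, where $W$ is standard normal. Given acceptance, $W_1$ is still standard normal, and conditionally on $X_2$ the variable $X_1$ is uniform on an interval centred at $X_2$, of half-length $(h_n^2-X_2^2)^{1/2}$. Hence $t=s_1+X_1-W_1$ has posterior mean $s_1+\tau_{h_n}(s_2)$, where
\[
\tau_h(v)=\frac{\int x\,(1-x^2/h^2)_+^{1/2}\varphi(x+v)\,dx}{\int(1-x^2/h^2)_+^{1/2}\varphi(x+v)\,dx}.
\]
Thus $\J\to Z_2^2+\tau_c(Z_2)^2$ in distribution. Pairing $x$ with $-x$ shows that $\tau_c(v)\ne0$ for $v\ne0$, so this limit is not $\chi^2_1$. When $c=\infty$ we have $\tau_c(v)=-v$. The limit is then $2\chi_1^2$, and a nominal 5\% test has asymptotic size about 17\%.

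An invariant norm does not make \eqref{eq:smooth} redundant. Use the Euclidean norm, $\Theta=[-1/4,1/4]$, mean $b(\theta)=(\theta+|\theta|^{3/2},0)$ and $\epsilon_n=n^{-0.3}$. Outside an event of negligible probability for the Gaussian noise, the accepted values of $\theta$ form an interval with midpoint $-\epsilon_n^{3/2}\{1+o(1)\}$. So $n^{1/2}\hat\theta$ and $\J$ diverge.

\subsection{A contaminated normal example}

Return to $\Theta=[-1,1]$ and mean $(\theta,0)$, and let $h_n\to0$. With probability $p_n(t)$, let the simulator draw the whole sample from $N(0,I)$ instead. The posterior density of $t$ on $|t|\le n^{1/2}$ is proportional to
\[
\{1-p_n(t)\}\varphi_n(s_1-t,s_2)+p_n(t)\varphi_n(s),
\]
where $\varphi_n$ is the average of $\varphi$ over balls of radius $h_n$. If $\sup p_n\to0$ and $\int p_n\to0$, the posterior mean of $t$ is therefore
\[
s_1+\{\varphi(s_1)+o(1)\}\int_{|t|\le n^{1/2}}t\,p_n(t)\,dt+o(1).
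\]

First take $p_n(t)=(\log n)^{-1/2}\min(1,t^{-2})1(t>0)$. All our assumptions hold, except that the tail exponent is $2=k_\theta+1$. The last integral diverges, and so does $\J$. This shows the need for (i).

Next take $p_n(t)=n^{-1}1(t>n^{1/2}/2)$. All our assumptions hold, except that Assumption \ref{a:tail}(ii) has $O$ in place of $o$. The integral equals $3/8$, and $\J$ has limit $Z_2^2+\{3\varphi(Z_1)/8\}^2$. This shows the need for (ii).

\subsection{Failures of identification and integrability}

Again let $h_n\to0$. For (iii), take $N\{b(\theta),I\}$ observations with $b(\theta)=(1-\theta^2)(\theta,\theta^2)$ on $\Theta=(-1/2,1)$. This map is smooth and injective, but it returns to $b(0)$ with nonzero speed as $\theta\to1$. The posterior splits its mass between shrinking neighbourhoods of $0$ and $1$, with positive limiting weights. So $\hat\theta$ has a limit law on $(0,1)$, where $b\ne0$, and $\J$ diverges.

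For (iv), take $N\{(\theta,0),I\}$ observations on $\Theta=[-1,1]$. When $\theta\ne0$, add $(0,e^n)$ to all of them with probability $e^{-n}$. If $N_n=\lceil e^{2n}\rceil$ summaries are averaged, the second coordinate of $\hat\eta$ tends to $1$, and $\J$ diverges.

\clearpage
\appendix
\section{Appendix}
\subsection{Maintained assumptions and proof of the main result}
\subsubsection{Maintained assumptions}

\begin{assumption}\label{a:reg}
The point $\theta_0$ is interior to $\Theta$. At $\theta_0$, the density $\pi$ is continuous and positive, and $b$ is differentiable with Jacobian $B_0$ of rank $k_\theta$. For every $\delta>0$, $\inf_{\|\theta-\theta_0\|>\delta}\|b(\theta)-b(\theta_0)\|>0$.
\end{assumption}

\begin{assumption}\label{a:clt}
The matrix $V_0$ is positive definite, and $W_{n,\theta_n}\to N(0,V_0)$ in distribution whenever $\theta_n\to\theta_0$.
\end{assumption}

\begin{assumption}\label{a:tail}
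(i) There are $\kappa>k_\theta+1$ and $c_0,\delta_0>0$ such that $\pr(\|W_{n,\theta}\|>u)\le c_0u^{-\kappa}$ whenever $\|\theta-\theta_0\|\le\delta_0$ and $0<u\le\delta_0n^{1/2}$. (ii) For every $u>0$,
\[
\int_\Theta(1+\|\theta\|)\,P_\theta\{\|\eta(z)-b(\theta)\|>u\}\,\pi(\theta)\,d\theta=o\{n^{-(k_\theta+1)/2}\}.
\]
\end{assumption}

\begin{assumption}\label{a:ui}
If $\hat\eta$ is an average of $N_n$ summaries, then the family $\{W_{n,\theta}:n\ge n_0,\ \|\theta-\theta_0\|\le\delta_0\}$ is uniformly integrable for some $n_0$.
\end{assumption}

\subsubsection{Proofs}

We first choose coordinates. Write $k=k_\theta$, and take an orthogonal $Q$ and an invertible $k\times k$ matrix $\Gamma$ with $QV_0^{-1/2}B_0=(\Gamma^\top,0)^\top$. Replace $\eta$ by $QV_0^{-1/2}\{\eta-b(\theta_0)\}$ and $\theta$ by $\Gamma(\theta-\theta_0)$, transforming the norm, the prior and $\hat V_0$ accordingly. This preserves $\J$ and the hypotheses. So we may assume that
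\[
\theta_0=0,\qquad V_0=I,\qquad b(\theta)=(\theta,0)+o(|\theta|).
\]
Here summaries are split as $s=(s_1,s_2)\in\R^k\times\R^{k_\eta-k}$, and $|\theta|$ means $|(\theta,0)|$. By equivalence of norms, we may use $|\cdot|$ in the assumptions.

Let $Z\sim N(0,I)$, $h_n=n^{1/2}\epsilon_n$ and $Z_n=n^{1/2}\eta(y)$. For $\theta=n^{-1/2}t$, put
\[
S_{n,t}=n^{1/2}b(\theta)+W_{n,\theta},\qquad \pi_n(t)=\pi(\theta)/\pi(0),
\]
with $\pi_n(t)=0$ when $\theta\notin\Theta$. Then \eqref{eq:mean} reads $n^{1/2}\hat\theta=m_n(Z_n)$, where
\begin{equation}\label{eq:m}
m_n(s)=\frac{\int t\,\pi_n(t)\ell_n(t,s)\,dt}{\int\pi_n(t)\ell_n(t,s)\,dt},
\qquad \ell_n(t,s)=\pr(|S_{n,t}-s|\le h_n).
\end{equation}
The expansion \eqref{eq:exp}, which we must prove, becomes
\begin{equation}\label{eq:goal}
m_n(Z_n)=Z_{n1}+o_P(1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm} in case (a)]
Fix $M>0$ and let $D=\{s:|s|\le M\}$. Fix $\delta\in(0,\delta_0]$ so small that $|\theta|\le\delta$ implies $\theta\in\Theta$, $\pi(\theta)\le2\pi(0)$ and $|b(\theta)-(\theta,0)|\le|\theta|/4$.

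\medskip\noindent\emph{Step 1: distant parameters.}
By Assumption \ref{a:reg}, there is $\gamma>0$ with $|b(\theta)|\ge2\gamma$ for $|\theta|>\delta$. For such $\theta$ and large $n$, the event $|S_{n,t}|\le M+h_n$ forces $|\eta(z)-b(\theta)|>\gamma$, since $\epsilon_n\to0$. Substituting $t=n^{1/2}\theta$ and using Assumption \ref{a:tail}(ii), we get
\begin{equation}\label{eq:far}
\int_{|t|>\delta n^{1/2}}(1+|t|)\,\pi_n(t)\,\pr(|S_{n,t}|\le M+h_n)\,dt\to0.
\end{equation}

\medskip\noindent\emph{Step 2: the posterior mean.}
Let $U_n$ be independent of $S_{n,t}$ and uniform on the ball $\{x:|x|\le h_n\}$. Dividing $\ell_n(t,\cdot)$ by the volume of this ball gives the density $f_{n,t}$ of $S_{n,t}+U_n$. We may therefore replace $\ell_n(t,s)$ by $f_{n,t}(s)$ in \eqref{eq:m}. Define
\[
e_n(t)=\int_D\bigl|\pi_n(t)f_{n,t}(s)-\varphi(s_1-t)\varphi(s_2)\bigr|\,ds.
\]
For fixed $t$, the variable $S_{n,t}+U_n$ is the sum of $W_{n,\theta}$, which tends to $Z$ in total variation, and an independent shift which tends uniformly to $(t,0)$. Translation is continuous in $L^1$, so the sum tends to $Z+(t,0)$ in total variation. As $\pi_n(t)\to1$, it follows that $e_n(t)\to0$.

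Because $f_{n,t}$ is the density of $S_{n,t}+U_n$,
\[
e_n(t)\le\pi_n(t)\,\pr(|S_{n,t}|\le M+h_n)+\pr\{|Z+(t,0)|\le M\}.
\]
The last term does not depend on $n$ and has Gaussian decay in $t$. If $h_n\le1$ and $4(M+1)<|t|\le\delta n^{1/2}$, the event in the first term forces $|W_{n,\theta}|>|t|/2$. By Assumption \ref{a:tail}(i), that term is thus at most $C(1+|t|)^{-\kappa}$ throughout $|t|\le\delta n^{1/2}$. Since $\kappa>k+1$, dominated convergence and \eqref{eq:far} give
\[
\int(1+|t|)\,e_n(t)\,dt\to0.
\]

By Fubini's theorem, the numerator and denominator of $m_n$ now converge in $L^1(D)$ to $s_1\varphi(s_2)$ and $\varphi(s_2)>0$. Hence $m_n(s)\to s_1$ in Lebesgue measure on $D$. As $M$ is arbitrary, $m_n(Z)-Z_1\to0$ in probability. Finally, $Z_n\to Z$ in total variation, which yields \eqref{eq:goal}.

\medskip\noindent\emph{Step 3: the statistic.}
Suppose first that $\hat\eta$ is simulated at deterministic points $\theta_n\to0$, and put $\Delta_n=n^{1/2}\{\hat\eta-b(\theta_n)\}$. For one long sample, $\Delta_n=(n/N_n)^{1/2}W_{N_n,\theta_n}=o_P(1)$ by Assumption \ref{a:tail}(i). For an average, $\Delta_n$ is the mean of $N_n$ independent copies of $W=W_{n,\theta_n}$, and truncation at any level $A$ gives
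\[
E\|\Delta_n\|\le\|EW\|+AN_n^{-1/2}+2E\{\|W\|1(\|W\|>A)\}.
\]
By Assumptions \ref{a:clt} and \ref{a:ui}, this bound vanishes on letting $n\to\infty$ and then $A\to\infty$. Thus $\Delta_n=o_P(1)$ for both versions. The sequence $\theta_n$ was arbitrary, so the convergence is uniform over shrinking neighbourhoods of $0$. Conditioning on $y$, it also holds at $\hat\theta=o_P(1)$.

Differentiability of $b$ and \eqref{eq:goal} now give $n^{1/2}\hat\eta=(Z_{n1},0)+o_P(1)$. Therefore
\[
n^{1/2}\{\eta(y)-\hat\eta\}=(0,Z_{n2})+o_P(1).
\]
Since $\hat V_0\to I$ in probability, $\J=\|Z_{n2}\|^2+o_P(1)\to\chi^2_{k_\eta-k}$ in distribution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm} in case (b)]
Only Step 2 changes. We use the fact that weak convergence to a nonsingular normal law is uniform over convex Borel sets \citep{rao}. All bounds below hold for large $n$, uniformly in $s\in D$, and we suppress $s$. Recall that $h_n$ is bounded away from zero.

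Put $g_n(t)=\pr\{|Z+(t,0)-s|\le h_n\}$. In our coordinates the reflection is $(x_1,x_2)\mapsto(-x_1,x_2)$. It preserves the norm and the law of $Z$, so $g_n$ is symmetric about $s_1$. For $|t|\le h_n/2$ we have $g_n(t)\ge\pr(|Z-s|\le h_n/2)$, so $\int g_n\ge ch_n^k$ for some $c>0$. To obtain $m_n(s)\to s_1$ uniformly on $D$, and hence \eqref{eq:goal} by tightness of $Z_n$, it suffices to prove
\begin{equation}\label{eq:b}
\int(1+|t|)\,|\pi_n(t)\ell_n(t)-g_n(t)|\,dt=o(h_n^k).
\end{equation}

Let $u=|t|-h_n$. For $|t|\le\delta n^{1/2}$, the error $|n^{1/2}b(\theta)-(t,0)|$ is at most $1$ when $|t|\le2h_n$, by \eqref{eq:smooth}, and at most $|t|/4\le u/2$ otherwise. So $|S_{n,t}-s|-h_n$ has the sign of $u$ unless $|W_{n,\theta}|\ge|u|/2-M-1$. As $|u|\le\delta n^{1/2}$, Assumption \ref{a:tail}(i) gives
\begin{equation}\label{eq:shell}
|\ell_n(t)-1(u\le0)|\le C(1+|u|)^{-\kappa}\qquad(|t|\le\delta n^{1/2}).
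\end{equation}
The same bound holds for $g_n$, for all $t$. In polar coordinates, the image of the measure $(1+|t|)\,dt$ under $t\mapsto u$ is at most $Ch_n^k(1+|u|)^k\,du$.

Fix $R>0$. On $\{u\le R\}$, condition \eqref{eq:smooth} gives $\pi_n=1+o(1/h_n)$, while $1+|t|$ has integral $O(h_n^{k+1})$. Replacing $\pi_n$ by $1$ there changes the integral in \eqref{eq:b} by $o(h_n^k)$.

For any sequence $t_n$ in the shell $\{|u|\le R\}$, Assumption \ref{a:clt} and \eqref{eq:smooth} give $S_{n,t_n}-(t_n,0)\to Z$ in distribution. Balls are convex, so $\ell_n-g_n\to0$ uniformly on the shell, which therefore contributes $o(h_n^k)$.

By \eqref{eq:far} and \eqref{eq:shell}, the remaining region contributes at most
\[
Ch_n^k\int_{|u|>R}(1+|u|)^{k-\kappa}\,du+o(1),
\]
with $C$ independent of $R$. Dividing by $h_n^k$, and letting $n\to\infty$ and then $R\to\infty$, proves \eqref{eq:b}.
\end{proof}

\subsection{Relation to the original assumptions}\label{app:rel}

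This section is not used in the proof. It checks that requirements (i)--(iv) of Section \ref{sec:test} are the only additions in case (a). As in \citet{fmrr}, the data come from $P_{\theta_0}$. As in the original proof, $V_0$ is the covariance matrix in the central limit theorem.

Apart from its separation condition, our Assumption \ref{a:reg} is contained in Assumptions 5, 6 and 8 of \citet{rhf}. Separation is Condition 4(ii) of \citet{lf}, and it follows from continuity and injectivity of $b$ when $\Theta$ is compact.

Assumptions 6 and 7 of \citet{rhf} provide matrices $\Sigma_n(\theta)$ such that, under $P_{\theta_n}$ with $\theta_n\to\theta_0$,
\[
X_n=\Sigma_n(\theta_n)\{\eta(z)-b(\theta_n)\}\to N(0,I)
\]
in distribution, and $n^{-1/2}\Sigma_n(\theta_n)$ tends to a fixed invertible matrix. This gives our Assumption \ref{a:clt}.

When $n^{1/2}\epsilon_n\to0$, Theorem 2 of \citet{fmrr} also requires their Assumption 8. Normalized by the volume of the ball, its first part says that, for every $x$ and every positive sequence $r_n\to0$,
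\[
q_n(x,r_n)\to\varphi(x),\qquad\text{where}\quad q_n(x,r)=\frac{\pr(\|X_n-x\|\le r)}{\mathrm{vol}\{v:\|v\|\le r\}}.
\]
This implies convergence in total variation. Indeed, let $q_n(x)$ be the density of the absolutely continuous part of the law of $X_n$. By the Lebesgue differentiation theorem, we can choose $r_n\le1/n$ so that $|q_n(x,r_n)-q_n(x)|\le1/n$ outside a set of Gaussian measure at most $2^{-n}$. The Borel--Cantelli lemma gives $q_n\to\varphi$ almost everywhere. The total variation distance is then at most $\int(\varphi-q_n)_+\to0$. Linear maps with an invertible limit preserve this convergence, so it holds for $W_{n,\theta_n}$ too. The second part of their Assumption 8, an integrable envelope, is not needed.

Our Assumption \ref{a:tail}(i) is Assumption 4 of \citet{rhf} with a larger exponent, and our Assumption \ref{a:tail}(ii) is a weighted version of their Assumption 1 with a rate. By Markov's inequality, our Assumptions \ref{a:tail} and \ref{a:ui} both hold if $\sup_nE\|W_{n,\theta}\|^\kappa\le c(\theta)$ for some $\kappa>k_\theta+1$, where $c$ is bounded near $\theta_0$ and $\int(1+\|\theta\|)c(\theta)\pi(\theta)\,d\theta<\infty$.

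\end{document}
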